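# The least rank of a linear modification of the constraint matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a linear program with constraint matrix $A+\lambda D$ and a finite optimal value $o^*(\lambda)$ for $\lambda\in[0,1]$. Warm-starting such a program is cheap when $D$ has low rank, but this rank depends on how the model is written. We ask how small it can be made without changing $o^*$. Let $d$ be the largest degree of a rational piece of $o^*$, where a piece that ends at a discontinuity counts for one more. We prove that the least rank is exactly $d$ whenever $d\ge2$, whatever the number of pieces, and that every piecewise rational function is an optimal value function. We then ask which rank can be reached with polynomial size. For continuous $o^*$, the worst-case answer is exactly $2d$. A formulation of rank at most $2d$ can be computed in polynomial time from $d$ and rational data. For some programs, every formulation of smaller rank has exponential size, even with arbitrary real coefficients. Without continuity, no function of $d$ suffices.

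## 1 Introduction

One uncertain quantity, such as an efficiency or a loss rate, often enters many coefficients of a linear program, and the modeler wants the optimal value as a function of this quantity. The cost of computing it depends on the rank of the perturbation. Derval et al. (2025) reduce the computations with one optimal basis to a square matrix whose dimension is at most this rank.

The rank, however, is a property of the formulation. Two programs can have the same optimal value for every value of the parameter and very different ranks. This paper determines how far a reformulation can lower the rank, and what this costs in size.

The programs under study are
$$\mathcal P(\lambda)\equiv\min\{c^\top x:\ (A+\lambda D)x=b,\ x\ge0\},\qquad \lambda\in[0,1],\tag{1}$$
with real data, $m$ constraints, $n$ variables and optimal value $o^*(\lambda)$. The *rank* of $\mathcal P$ is $\operatorname{rank}D$, and its *size* is $m+n$. We call $\mathcal P$ a *formulation* of $f:[0,1]\to\mathbb R$ if $o^*=f$. We also allow inequalities and free variables, since the conversion to (1) keeps the rank. For example, $D=A$ gives $o^*(\lambda)=o^*(0)/(1+\lambda)$, which has a formulation of rank one however large $A$ is.

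For a basis $B$, the primal solution is $x_B(\lambda)=(A_B+\lambda D_B)^{-1}b$, the dual solution is $y(\lambda)^\top=c_B^\top(A_B+\lambda D_B)^{-1}$, and the objective value is $o_B(\lambda)=c_B^\top x_B(\lambda)$. We call $B$ *optimal* at $\lambda$ if these two solutions exist and are feasible.

### 1.1 Related work

Zuidwijk (2005) uses realization theory to evaluate $o_B$ for one basis. Derval et al. (2025) give low-rank and Krylov methods for the same task. Their Krylov method converges after a median of 8 steps, while their low-rank matrix has a median dimension of 29. This gap prompted our question.

For a single rational function defined by linear equations, the corresponding question is classical: a minimal realization has dimension equal to the degree (Kalman 1965). An optimal value function can have exponentially many pieces (Murty 1980), and realizing them separately adds up their ranks.

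Derval et al. (2024) show by examples how irregular $o^*$ can be. Boveroux et al. (2026) prove that optimizing it over $\lambda$ is NP-hard, with instances of rank two, and that it is quasi-concave when $D$ has one nonzero row. The closest inverse results concern other models. Hempel et al. (2013) obtain every continuous piecewise affine map from the solution of a parametric linear program. Lehrer et al. (2015) characterize the values of Markov decision processes as functions of the discount factor. To our knowledge, the least rank of a formulation has not been studied.

### 1.2 Our contribution

Section 2 defines the *order* $d(f)$ of a piecewise rational function and shows that it bounds the rank from below. We then prove three results, summarized in Table 1.

- Section 3 shows that, for $\rho\ge2$, the optimal value functions of rank at most $\rho$ are exactly the piecewise rational functions of order at most $\rho$. The main tool glues any number of local formulations without increasing the rank.
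- Section 4 computes in polynomial time a formulation of rank at most $2d$, when $o^*$ is continuous and has order at most $d$.
- Section 5 shows that $2d$ cannot be replaced by $2d-1$, and that continuity cannot be dropped.

**Table 1.** Reformulating a rational program whose optimal value function is continuous and has order $d\ge2$.

| Allowed rank | Existence of a formulation | Size |
|---|---|---|
| $\rho<d$ | never | – |
| $d\le\rho<2d$ | always, with real data | exponential in the worst case |
| $\rho\ge2d$ | always, with rational data | polynomial |

## 2 The order of $o^*$ and a lower bound on the rank

This section shows that each piece of $o^*$ needs a rank equal to its degree, and that a discontinuity needs one more unit.

### 2.1 Piecewise rational functions

The *degree* of a rational function $p/q$ in lowest terms is $\max(\deg p,\deg q)$, and constants have degree $0$. A function $f:[0,1]\to\mathbb R$ is *piecewise rational* if there are $0=a_0<\dots<a_k=1$ such that $f$ equals a rational function $r_i$, called a *piece*, on each $(a_{i-1},a_i)$. The values $f(a_i)$ are arbitrary, and $r_i$ may have a pole at an end. We set
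$$d(f)=\max_i\begin{cases}\deg r_i&\text{if the restriction of }f\text{ to }[a_{i-1},a_i]\text{ is continuous},\\ \deg r_i+1&\text{otherwise}.\end{cases}$$
This *order* does not depend on the subdivision. A *breakpoint* is a point of $(0,1)$ with no neighborhood on which $f$ is a rational function.

### 2.2 Critical values

Whenever we use bases, we assume that $A+\lambda D$ has full row rank for all $\lambda$. This is obtained by writing each equation as two inequalities with slack variables, which keeps the rank and multiplies the size by at most $4$. Let
$$\mathcal M(\lambda)=\begin{pmatrix}A+\lambda D&b\\c^\top&0\end{pmatrix}.$$
Its minors are polynomials of degree at most $\operatorname{rank}D$. A *critical value* is a root of a minor that is not identically zero. By Cramer's rule, the basic variables and the reduced costs are ratios of minors, up to sign. On an interval without critical values, a basis that is optimal at one point is therefore optimal everywhere.

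**Proposition 1.** *If $o^*$ is finite on $[0,1]$, then it is piecewise rational, its breakpoints are critical values, and*
$$d(o^*)\le\max_B\operatorname{rank}D_B\le\operatorname{rank}D,$$
*where $B$ ranges over the bases that are optimal for some $\lambda$.*

*Proof.* Cut $[0,1]$ at the critical values. On each resulting open interval $I$, one basis $B$ is optimal, which gives the first two claims.

Let $\Delta=\pm\det(A_B+\lambda D_B)$, with $\Delta>0$ on $I$. Let $\hat x$, $\hat y$ and $P$ be the primal solution, the dual solution and the objective value of $B$, each multiplied by $\Delta$. They are polynomial in $\lambda$, and $P$ and $\Delta$ have degree at most $\operatorname{rank}D_B$. On $I$, and hence on its closure,
$$\hat x\ge0,\qquad(A+\lambda D)\hat x=\Delta b,\qquad(A+\lambda D)^\top\hat y\le\Delta c,\qquad c^\top\hat x=b^\top\hat y=P.$$
If $\Delta>0$ at both ends of $I$, then $o^*=P/\Delta$ on the closure, where it is continuous.

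Suppose instead that $\Delta(a)=0$ at an end $a$. As $o^*(a)$ is finite, $\mathcal P(a)$ and its dual have feasible points $x'$ and $y'$. Then
$$0=y'^\top(A+aD)\hat x(a)\le P(a)=\hat y(a)^\top(A+aD)x'\le0 .$$
Thus $\lambda-a$ cancels in $P/\Delta$, whose degree is at most $\operatorname{rank}D_B-1$. ∎

## 3 Formulations of least rank

This section proves that the bound of Proposition 1 is attained. We build formulations on short intervals and then make all of them share the same parametric constraints.

### 3.1 Patches

Fix $\rho\ge2$ and $f:[0,1]\to\mathbb R$. We work with points $X=(p,q,W,Z)\in\mathbb R\times\mathbb R\times\mathbb R^\rho\times\mathbb R^\rho$. A polytope $Q$ of such points defines the program
$$\mathcal L_Q(\lambda)\equiv\min\{p:\ X\in\operatorname{cone}Q,\ q=1,\ Z=\lambda W\}.\tag{2}$$
With one variable per vertex of $Q$, this program has the form (1), with $\rho+1$ constraints and rank at most $\rho$. Given a multiplier $u(\mu)\in\mathbb R^\rho$, the *reduced cost* of $X$ at $\mu$ is
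$$\sigma_\mu(X)=p-f(\mu)q+u(\mu)^\top(Z-\mu W).$$
If it is nonnegative on $Q$, the value of $\mathcal L_Q(\mu)$ is at least $f(\mu)$.

Let $I\subseteq[0,1]$ be an interval, possibly a single point, with closure $\bar I$. A *patch* of rank $\rho$ on $I$, with constant $K>0$, consists of a polytope $Q$ on which $W_1=1$ and $Z_1\in\bar I$, and a map $u:I\to\mathbb R^\rho$. They must satisfy four conditions:

- **(feasibility)** for each $\lambda\in I$, $\mathcal L_Q(\lambda)$ has a feasible point with $p=f(\lambda)$;
- **(optimality)** $\sigma_\mu\ge0$ on $Q$ for each $\mu\in I$;
- **(ends)** if $X\in Q$ and $Z_1$ is an end $a$ of $I$, then $Z=aW$, $q\ge0$ and $p\ge f(a)q$;
- **(margin)** for each $\mu\in I$ and each end $a$ of $I$,
$$1+|f(\mu)|+\|u(\mu)\|_\infty\le Ku_2(\mu),\qquad f(\mu)-f(a)\le Ku_2(\mu)\,|\mu-a|.$$

### 3.2 Gluing the patches

Let $I_0,\dots,I_{N-1}$ be intervals that cover $[0,1]$, with $\sup I_i\le\inf I_{i+1}$. Suppose that each $I_i$ carries a patch of rank $\rho$ with polytope $Q_i$ and constant $K$. Let $R$ bound $\|X\|_1$ on all the $Q_i$. Let $\gamma\in(0,1]$ be a lower bound on the nonzero distances between an interval $I_j$ and the coordinate $Z_1$ of a vertex of some $Q_i$.

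Applying one invertible matrix to both $W$ and $Z$ does not change the program (2) of a patch. It does change the reduced costs of its points under the multipliers of the other patches. A shear proportional to $i$ makes all these reduced costs nonnegative.

**Proposition 2.** *Let $M\ge KR/\gamma$. For all $X\in Q_i$ and $\mu\in I_j$, with the multiplier of the patch on $I_j$,*
$$\sigma_\mu(X)+Mu_2(\mu)(i-j)(Z_1-\mu)\ge0.\tag{3}$$
*Moreover, $\mathcal L_Q$ is a formulation of $f$ when $Q$ is the convex hull of the points*
$$(p,\ q,\ W+Mi\,e_2,\ Z+MiZ_1e_2),\qquad X\in Q_i,\quad 0\le i<N.\tag{4}$$

*Proof.* For $i=j$, (3) is the optimality condition. For $i\ne j$, the order of the intervals gives $(i-j)(Z_1-\mu)\ge|Z_1-\mu|$. Since (3) is affine in $X$, we may assume that $X$ is a vertex of $Q_i$.

If $Z_1\notin\bar I_j$, then $|Z_1-\mu|\ge\gamma$. The margin condition gives $|\sigma_\mu(X)|\le KRu_2(\mu)$, and (3) follows.

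Otherwise $Z_1=a$ is an end of both $I_i$ and $I_j$. The end condition of the first patch and the margin condition of the second give
$$\sigma_\mu(X)\ge(f(a)-f(\mu))q+(a-\mu)u(\mu)^\top W\ge-KRu_2(\mu)|a-\mu|,$$
and (3) follows again.

The left side of (3) is the reduced cost of the point (4) under the multiplier
$$\tilde u=u(\mu)-Mj\,u_2(\mu)e_1.\tag{5}$$
The value of $\mathcal L_Q(\mu)$ is thus at least $f(\mu)$. The map (4) preserves $p$, $q$ and the relation $Z=\mu W$, so the feasibility condition gives equality. ∎

### 3.3 Building the patches

Let $0\le\alpha<\beta\le1$, and let $p$ and $q$ be polynomials of degree at most $\rho$. Let $W(\lambda)\in\mathbb R^\rho$ be one of the *frames*
$$V_z(\lambda)=\big(\lambda-z,\ \pm1,\ (\lambda-z)^2,\dots,(\lambda-z)^{\rho-1}\big)\quad(z<0),\qquad V_*(\lambda)=(1,\ 0,\ \lambda,\dots,\lambda^{\rho-2}).$$
We expand the curve $X(\lambda)=(p(\lambda),q(\lambda),W(\lambda),\lambda W(\lambda))$ in the Bernstein basis:
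$$X(\lambda)=\sum_{k=0}^\rho\binom\rho k t^k(1-t)^{\rho-k}X_k,\qquad t=\frac{\lambda-\alpha}{\beta-\alpha}.$$
For $\lambda\in[\alpha,\beta]$, this is a convex combination of the *control points* $X_k$. A linear identity between polynomials also holds between their Bernstein coefficients, and the coefficients of a constant all equal that constant.

**Lemma 1.** *(i) Every control point has $W_1>0$ and $\alpha\le Z_1/W_1\le\beta$. The lower bound is attained only by $X_0=X(\alpha)$, and the upper bound only by $X_\rho=X(\beta)$.*

*(ii) Let $\mu\in[0,1]$, and let $h$ be a polynomial of degree at most $\rho$ for the frame $V_z$, or at most $\rho-1$ for $V_*$. There is a vector $u$ such that*
$$h(\lambda)+(\lambda-\mu)\,u^\top W(\lambda)=h(\mu)\quad\text{for all }\lambda.\tag{6}$$
*For $V_z$, it is unique and $u_2=\pm(h(z)-h(\mu))/(\mu-z)$, with the sign of the frame. For $V_*$, the entry $u_2$ is arbitrary and the others are unique.*

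With $h=p-f(\mu)q$, identity (6) supplies the multipliers of a patch spanned by the control points.

**Lemma 2.** *Let $f$ be piecewise rational with $d(f)\le\rho$ and $\rho\ge2$. Then $[0,1]$ can be partitioned into points and open intervals, $O(\rho)$ per piece, each carrying a patch of rank $\rho$ with at most $\rho+1$ vertices.*

Appendix A proves both lemmas.

### 3.4 The least rank

**Theorem 1.** *Let $\rho\ge2$. A function $f:[0,1]\to\mathbb R$ has a formulation of rank at most $\rho$ if and only if it is piecewise rational and $d(f)\le\rho$. The formulation can be chosen with $\rho+1$ constraints and $O(\rho^2)$ variables per piece. In particular, the least rank is $d(f)$ whenever $d(f)\ge2$.*

*Proof.* Proposition 1 gives the necessity. Lemma 2 and Proposition 2 give the formulation. ∎

Functions of order $0$ are constant and have least rank $0$. For order $1$, the least rank is $1$ or $2$, and both occur.

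To see that $2$ occurs, let $D=vw^\top$ have rank one. The pairs $(W,Z)\in\mathbb R^2$ for which some $x\ge0$ satisfies $Ax+Zv=b$, $w^\top x=W$ and $c^\top x\le0$ form a convex set. We have $o^*(\lambda)\le0$ exactly when the line $Z=\lambda W$ meets this set. If the set contains the origin, every $\lambda$ qualifies. Otherwise these values of $\lambda$ form at most two intervals, one for each sign of $W$. The function $\operatorname{dist}(2\lambda,\mathbb Z)$ has order $1$ and three isolated zeros in $[0,1]$, so it needs rank $2$.

## 4 Formulations of polynomial size

Theorem 1 lists the pieces of $o^*$, which may be exponentially many. This section avoids the list at the price of doubling the rank.

Let $\mathcal P$ have rational data of encoding length $\ell$. Assume that $f=o^*$ is finite and continuous, and that an integer $d\ge\max(2,d(f))$ is given. We may assume $2d<\operatorname{rank}D$, since otherwise $\mathcal P$ itself will do. A quantity is *moderate* if its absolute value is at most $2^{\ell^{O(1)}}$, with a universal exponent.

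We use the following standard facts.

- Vertices of rational polytopes have polynomial encoding length, and an optimal basis can be found in polynomial time (Schrijver 1986, Megiddo 1991).
- Determinants and greatest common divisors of univariate rational polynomials are computable in polynomial time (Basu et al. 2006).
- For nonzero polynomials of encoding length $\ell^{O(1)}$, the distance between two distinct complex roots has a moderate inverse (Basu et al. 2006). This also applies to roots of two different polynomials, by taking their product.

### 4.1 Patches on a fine grid

Let $N=2^L$, and call $I_i=[i/N,(i+1)/N]$, for $0\le i<N$, the *cells*. On a fine grid, a cell meets at most two pieces. We spend rank $d$ on each of them, so that the breakpoint between them never has to be written down.

**Lemma 3.** *For some $L=\ell^{O(1)}$, every cell $I_i$ carries a patch of rank $2d$ with a moderate constant. Given $\mathcal P$, $d$ and $i$, one can compute in polynomial time a rational system of linear inequalities whose solution set is bounded and projects onto the polytope $Q_i$ of this patch.*

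### 4.2 A compact description of all the patches

Define
$$\psi(i)=\frac{i(i+1)}{2N},\qquad\phi(\tau)=\max_{0\le i<N}\big(i\tau-\psi(i)\big)\quad(0\le\tau\le1).\tag{7}$$
The terms of indices $i$ and $i-1$ differ by $\tau-i/N$. Hence $i$ attains the maximum exactly when $\tau\in I_i$. The graph of $\phi$ is the part above $[0,1]$ of the lower boundary of the polygon
$$G=\operatorname{conv}\{(k/N,\ \psi(k-1)):\ 0\le k<2N\}.$$

The next lemma is the reflection construction of Kaibel and Pashkovich (2011) and Bogomolov et al. (2015), with extra variables that record the reflections.

**Lemma 4.** *The polygon $\Pi_L=\operatorname{conv}\{(k,k^2):0\le k<2^L\}$ is the projection of an explicit polytope with $O(L)$ variables and constraints and $O(L)$-bit coefficients. Above each vertex $(k,k^2)$, $L$ of these variables are forced to binary values from which $k$ is computable in polynomial time.*

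The polygon $G$ is an affine image of $\Pi_{L+1}$, so it has such a description too. Feeding the binary variables into a Boolean circuit gives the following.

**Lemma 5.** *For $\epsilon\in\{0,1\}$, one can compute in polynomial time an inequality description of a rational polytope $S_\epsilon$, with variables $(X,\iota,\Psi)$ and auxiliary ones, such that:*

- *$(\iota,\Psi)$ lies in the polygon with vertices $(i,\psi(i))$, for $0\le i<N$ and $i\equiv\epsilon\pmod2$;*
- *above the vertex $(i,\psi(i))$, the possible values of $X$ are exactly the points of $Q_i$.*

Lemmas 3 to 5 are proved in Appendix A.

### 4.3 Reducing the rank

Away from the vertices of the polygon, the values of $X$ in $S_\epsilon$ have no meaning. The shear of Proposition 2 also gives these points nonnegative reduced costs, so they need no further parametric constraint.

**Theorem 2.** *Given a rational program whose optimal value function is finite and continuous on $[0,1]$, and an integer $d\ge\max(2,d(o^*))$, one can compute in polynomial time a rational formulation of $o^*$ of rank at most $2d$.*

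*Proof.* Let $T_\epsilon$ be the polytope obtained from $S_\epsilon$ by adding variables $\Phi$ and $J$ and the constraints
$$W_1=1,\qquad0\le Z_1\le1,\qquad(Z_1,\Phi)\in G,\qquad J=\Phi+\Psi .$$
Call a point of $T_\epsilon$ *genuine* if $X\in Q_i$, $\iota=i$ and $J=iZ_1$ for some $i$. Every $X\in Q_i$ extends to a genuine point, with $\Psi=\psi(i)$ and $\Phi=\phi(Z_1)=iZ_1-\psi(i)$.

Let $Q$ be the convex hull of the images of $T_0$ and $T_1$ under the linear map
$$(X,\iota,J,\dots)\mapsto(p,\ q,\ W+M\iota e_2,\ Z+MJe_2),$$
with $M$ chosen below. It contains the points (4), so the value of $\mathcal L_Q(\mu)$ is at most $f(\mu)$.

Let $\mu\in I_j$. Under the multiplier (5), the image of a point of $T_\epsilon$ has reduced cost
$$\sigma_\mu(X)+Mu_2(\mu)\,\Gamma,\qquad\Gamma=J-\mu\iota-jZ_1+j\mu.\tag{8}$$
It suffices to show that (8) is nonnegative at the vertices of $T_\epsilon$. At a genuine vertex, (8) is the left side of (3). By Lemma 3, $K$, $R$ and $1/\gamma$ are moderate, so a moderate $M$ suffices there.

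For the other vertices, we use $j\mu=\psi(j)+\phi(\mu)$ to write
$$\Gamma=\big[\Phi-jZ_1+\psi(j)\big]+\big[\Psi-\mu\iota+\phi(\mu)\big].$$
The first bracket is at least $\Phi-\phi(Z_1)\ge0$. The second is affine in $(\iota,\Psi)$. It is nonnegative at each $(i,\psi(i))$ and vanishes there only if $\mu\in I_i$, which holds for at most one $i$ of parity $\epsilon$. Hence $\Gamma\ge0$.

If $\Gamma=0$, then $(\iota,\Psi)$ is a vertex $(i,\psi(i))$, so that $X\in Q_i$ and $Z_1\in I_i$. Moreover $\Phi=\phi(Z_1)=iZ_1-\psi(i)$, so $J=iZ_1$ and the point is genuine.

At a vertex that is not genuine, we therefore have $\Gamma>0$ for all $\mu\in I_j$. Now $\Gamma$ is affine in $\mu$, and its values at the ends of $I_j$ are rationals of polynomial encoding length. Thus $1/\Gamma$ is moderate. The margin condition gives $|\sigma_\mu(X)|\le Ku_2(\mu)\|X\|_1$, and $\|X\|_1$ is moderate. The polytopes $T_\epsilon$ do not depend on $M$, so a suitable $M=2^{\ell^{O(1)}}$ makes (8) nonnegative at every vertex. Hence $\mathcal L_Q$ is a formulation of $f$.

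Finally, write $T_\epsilon=\{\xi:F_\epsilon\xi\le g_\epsilon\}$. As in disjunctive programming (Balas 1979), $\operatorname{cone}Q$ is the sum of the images of the two cones $\{\xi:F_\epsilon\xi\le tg_\epsilon\text{ for some }t\ge0\}$. This describes $\mathcal L_Q$ with polynomial encoding length, and $\lambda$ appears only in the $2d$ equations $Z=\lambda W$ of (2). ∎

The order can be bounded by the dimensions of the Krylov subspaces used by Derval et al. (2025).

**Corollary 1.** *Let $o^*$ be finite and continuous, and let $k\ge2$. Suppose that, whenever a basis $B$ is optimal at some $\lambda_0$, the Krylov subspace generated by $E=(A_B+\lambda_0D_B)^{-1}D_B$ from $x_B(\lambda_0)$ has dimension at most $k$. Then $o^*$ has a formulation of rank at most $k$. For rational data, one of rank at most $2k$ is computable in polynomial time.*

*Proof.* We have $x_B(\lambda)=(I+(\lambda-\lambda_0)E)^{-1}x_B(\lambda_0)$. The Krylov subspace is invariant under $E$, and Cramer's rule on this subspace shows that $o_B$ has degree at most $k$. Thus $d(o^*)\le k$, and Theorems 1 and 2 apply. ∎

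## 5 Exponential size below twice the order

Two pieces of degree $d$ can cross at an algebraic number of degree $2d$. By Proposition 1, such a breakpoint rules out rational formulations of rank less than $2d$. Theorem 1 escapes this obstruction by using irrational coefficients. This section shows that exponentially many coefficients may then be needed.

### 5.1 Conjugates of the breakpoints

The use of algebraic conjugates for lower bounds comes from algebraic complexity (Strassen 1974, Heintz and Morgenstern 1993). We combine it with a bound on zero patterns. The *zero pattern* of a list of polynomials at a point records which of them vanish there. Rónyai et al. (2001) prove that, over any field, polynomials in $v$ variables whose degrees sum to $\delta$ have at most $\binom{v+\delta}{v}\le(\delta+1)^v$ zero patterns.

**Proposition 3.** *Let $k\ge2$. Let $f$ have breakpoints $a_1,\dots,a_\pi$, each algebraic of degree at most $k$, with $[\mathbb Q(a_1,\dots,a_\pi):\mathbb Q]=k^\pi$. If a formulation of $f$ with full row rank has size $S$ and rank less than $k$, then*
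$$S^2\ln(k\pi S+1)\ge\pi/k .$$

*Proof.* Let $\theta\in\mathbb R^v$ list the data of the formulation, with $v=2mn+m+n\le S^2$. By Proposition 1, each $a_i$ is a root of a minor $\Delta_i(\theta,\lambda)$ of $\mathcal M$ that is nonzero and has degree less than $k$ in $\lambda$. Viewed with indeterminate data, $\Delta_i$ is an integer polynomial of degree at most $S$ in the data.

Each $a_i$ has a set $C_i$ of exactly $k$ complex conjugates. Consider the $k\pi$ complex polynomials $\Delta_i(\cdot,a')$ in $v$ variables, for $1\le i\le\pi$ and $a'\in C_i$.

The field $\mathbb Q(a_1,\dots,a_\pi)$ has $k^\pi$ embeddings in $\mathbb C$, one for each tuple in $C_1\times\dots\times C_\pi$. Extend each of them to an embedding $\varphi$ of the finitely generated field $\mathbb Q(a_1,\dots,a_\pi,\theta)$ in $\mathbb C$. The polynomial $\Delta_i(\varphi(\theta),\lambda)$ is still nonzero, has degree less than $k$, and vanishes at $\varphi(a_i)$.

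The zero pattern at $\varphi(\theta)$ thus selects at most $k-1$ elements of each $C_i$, including $\varphi(a_i)$. One pattern therefore serves at most $(k-1)^\pi$ tuples, and
$$e^{\pi/k}\le\Big(\frac k{k-1}\Big)^\pi\le(k\pi S+1)^v.\qquad∎$$

### 5.2 Small programs with many independent breakpoints

For $N=2^L$, define the continuous piecewise linear functions
$$\omega(\lambda)=\operatorname{dist}(N\lambda,\mathbb Z),\qquad\zeta=1+\omega,\qquad\kappa=1+\lambda-\omega/N .$$

**Theorem 3.** *(i) Fix $d\ge2$. The function $\max(\zeta^d,\kappa/\zeta^d)$ is continuous, has order $d$, and has a rational formulation of size $O(L)$ with $O(L)$-bit coefficients. Each of its formulations of rank less than $2d$ has size $\Omega(2^{L/2}/L)$.*

*(ii) Fix $k\ge3$. The function equal to $0$ where $\zeta^k\ge\kappa$ and to $1$ elsewhere has order $1$, and has a rational formulation of size $O(L)$ with $O(L)$-bit coefficients. Each of its formulations of rank less than $k$ has size $\Omega(2^{L/2}/L)$.*

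*Proof.* We first build the small formulations. For a variable $t\ge0$, consider the constraints
$$(\lambda t,\Phi)\in tG,\qquad(\iota,\Psi)\in t\operatorname{conv}\{(i,\psi(i)):0\le i<N\},\qquad\Phi\le\lambda\iota-\Psi .$$
By Lemma 4, they have a linear description of size $O(L)$. The first gives $\Phi\ge t\phi(\lambda)$, and the other two give $\Phi\le t\phi(\lambda)$. Equality is feasible, so they express $\Phi=t\phi(\lambda)$.

Write $\phi_N$ for the function $\phi$ of (7). Evaluating on the two halves of a cell gives
$$\omega=N(4\phi_N-2\phi_{2N}+\lambda),$$
a form of the sawtooth identity used by Yarotsky (2017). We can thus multiply a nonnegative variable by $\zeta$ or by $\kappa$ with $O(L)$ variables and constraints. Repeating this, we obtain the formulations
$$\min\{t:\ t\ge\zeta^d,\ t\zeta^d\ge\kappa,\ t\ge0\},\qquad\min\{1-t:\ 0\le t\le1,\ t\zeta^k\ge t\kappa\}.$$

In (i), all pieces have degree at most $d$, and the piece $\zeta^d$ is active near the middle of each cell. The order is therefore $d$. In (ii), the function is piecewise constant and discontinuous, so the order is $1$.

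For the lower bounds, set $k=2d$ in (i). On the first half of $I_i$, we have $\zeta=1+N\lambda-i\in[1,3/2]$ and $\kappa=(N+i)/N$. For $1\le i<N$, the function therefore has a breakpoint where $\zeta^k=\kappa$, namely
$$a_i=\frac1N\Big(i-1+\Big(\frac{N+i}N\Big)^{1/k}\Big).$$
Keep the $\pi$ indices for which $N+i$ is prime. By the prime number theorem, $\pi=\Theta(2^L/L)$.

Besicovitch (1940) proves that the positive $k$-th roots of $j$ distinct primes generate a field of degree $k^j$. The chosen $a_i$ and $2^{1/k}$ thus generate a field of degree $k^{\pi+1}$. Each generator has degree at most $k$, so the $a_i$ alone generate a field of degree $k^\pi$.

Proposition 3 now applies, after the normalization of Section 2.2. Either $S>2^L$, or $\ln(k\pi S+1)=O(L)$ and $S^2=\Omega(2^L/L^2)$. ∎

## 6 Conclusion

The least rank of a finite optimal value function of order at least two is determined by its worst piece. The number of pieces and the way they meet play no role, apart from one unit for a discontinuity. If the formulation must remain of polynomial size, the breakpoints matter too. For continuous functions, they cost a factor of exactly two in the worst case.

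The reformulations preserve the optimal value, not the original variables. Theorem 2 takes a bound on the order as input and uses a circuit and a large constant, so it is not a practical preprocessing step. We have not treated infinite optimal values, nor classified the functions of order one that have rank one.

## AI usage disclosure

This paper was written by an AI system. Its proofs have not been refereed or checked by a proof assistant.

## Appendix A. Proofs

**Proof of Lemma 1.** (i) The polynomial $W_1(\lambda)$ is affine and positive on $[\alpha,\beta]$, so its Bernstein coefficients in degree $\rho-1$ are positive. Hence the coefficients in degree $\rho$ of $Z_1-\alpha W_1=(\beta-\alpha)\,t\,W_1$ are zero for $k=0$ and positive for $k>0$. Likewise, those of $\beta W_1-Z_1$ are zero for $k=\rho$ and positive for $k<\rho$. Adding the two gives $W_1>0$ at every control point, and the bounds follow.

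(ii) Identity (6) asks that $u^\top W(\lambda)$ equal the polynomial $-(h(\lambda)-h(\mu))/(\lambda-\mu)$. The entries of $V_z$ form a basis of the polynomials of degree at most $\rho-1$. The nonzero entries of $V_*$ form a basis of those of degree at most $\rho-2$. For $V_z$, setting $\lambda=z$ gives $u_2$. ∎

**Proof of Lemma 2.** A single point $a$ carries the patch $Q=\{(f(a),1,e_1,ae_1)\}$ with $u=e_2$.

*The subdivision.* For each nonconstant piece $r$, choose $z_1,z_2<0$ at which $r$ takes distinct finite values. The solution sets of $r=r(z_1)$ and $r=r(z_2)$ are disjoint and have at most $\rho$ points each. Cut the interval of $r$ between consecutive points of their union. The closure of each part $I$ then misses one of the two sets. So $I$ has a $z\in\{z_1,z_2\}$ such that $r(z)$ lies outside the closure of $f(I)$. Also cut the interval of every piece at its midpoint.

Let $I=(\alpha,\beta)$ be a resulting open interval, with piece $r$. Call an end $a$ *high* if $f(a)$ is larger than the limit of $f$ from within $I$, and *low* if it is smaller. The limit may be infinite. Because of the midpoint cuts, at most one end is high or low, and in that case $\deg r\le\rho-1$.

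*The polytope.* Write $r=p/q$ in lowest terms, with $q>0$ on $I$. If an end $a$ is high, multiply $p$ and $q$ by the factor $\pm(\lambda-a)$ that is positive on $I$. Their degrees remain at most $\rho$.

Use the frame $V_*$ if $r$ is constant or an end is low, and $V_z$ otherwise. Let $Q$ be the convex hull of the control points, each scaled to $W_1=1$. The point $X(\lambda)/q(\lambda)$ gives feasibility.

By Lemma 1(i), the end condition at $a$ only concerns $X(a)$. There $Z=aW$ and $q(a)\ge0$. If $a$ is high, then $p(a)=q(a)=0$. If $a$ is low, then $p\ge f(a)q$ near $a$ in $I$, and hence at $a$. In the remaining case, $p(a)=f(a)q(a)$.

*The multipliers.* Define $u(\mu)$ by (6) with $h=p-f(\mu)q$. This is allowed for $V_*$, since $h=0$ if $r$ is constant and $\deg h\le\rho-1$ if an end is low. As $h(\mu)=0$, the reduced cost $\sigma_\mu$ vanishes on the curve, and hence on $Q$. This gives optimality. The entries of $u(\mu)$ determined by (6) are $O(1+|f(\mu)|)$ on $I$.

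For $V_*$, we choose
$$u_2(\mu)=\frac{1+|f(\mu)|}{(\mu-\alpha)(\beta-\mu)}.$$
Both $u_2(\mu)$ and $u_2(\mu)|\mu-a|$ are at least $1+|f(\mu)|$, which gives the margin condition.

For $V_z$, we have
$$u_2(\mu)=\pm\frac{q(z)\,(r(z)-f(\mu))}{\mu-z}.$$
Since $r(z)$ lies outside the closure of the interval $f(I)$, one choice of sign gives $u_2(\mu)\ge\eta(1+|f(\mu)|)$ on $I$, for some $\eta>0$. This proves the first margin inequality.

No end is low in this case, so $f$ is bounded above on $I$. Near each end $a$, either $f(\mu)<f(a)$ or $f$ is Lipschitz up to $a$. Hence $(f(\mu)-f(a))/|\mu-a|$ is bounded above on $I$, which proves the second inequality. ∎

**Proof of Lemma 3.** Let $\delta=1/N$. Below, $O(\cdot)$ hides moderate factors that do not depend on $\delta$. Each requirement that $\delta$ be small is met by some $L=\ell^{O(1)}$.

*The pieces.* Each piece $r=p/q$ is a ratio of minors of $\mathcal M$. We write it in lowest terms with integer coefficients of polynomial encoding length. Since $f$ is continuous, $q$ has no root on the closed interval of this piece, whose ends are critical values, $0$ or $1$.

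The real roots of $q$ are separated from these ends, and its other roots are separated from their conjugates. So $1/q$, $r$ and $r'$ are moderate on a neighborhood of this interval whose radius has a moderate inverse. In particular, $f$ has a moderate Lipschitz constant.

A nonconstant $r$ has at most $d$ poles and takes each value at most $d$ times. We can therefore fix $z_1,z_2\in\{-1,\dots,-2d-1\}$ at which it takes distinct finite values.

*Three types of cells.* Let $[\alpha,\beta]$ be a cell. Let $r_1=p_1/q_1$ be the piece just right of $\alpha$, and $r_2=p_2/q_2$ the piece just left of $\beta$. For small $\delta$, we may take $q_1,q_2>0$ on the cell, and the cell contains at most one critical value.

If $r_1\ne r_2$, the pieces meet at an interior point $a$. For small $\delta$, this is the only root of $H=p_1q_2-p_2q_1$ in the cell. If $r_1=r_2$, or if $H$ changes sign at $a$, the cell is of one of the first two types below.

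- **(min)** $f=\min(r_1,r_2)$ on the cell.
- **(max)** $f=\max(r_1,r_2)$ on the cell.
- **(tangent)** $H\neq0$ does not change sign at $a$.

In the tangent case, let $g$ be the square-free part of $\gcd(H,H')$. Then $g^2$ divides $H$, so $\deg g\le d$. Also $a$ is a simple root of $g$ and its only root in the cell. We choose the sign so that $g(\alpha)<0<g(\beta)$. In the other cases, set $g=0$.

*The polytope.* For $s=1,2$, form the curve $X^s(\lambda)$ of Section 3.3 from $p_s$ and $q_s$, with $\rho=d$. If $r_s$ is constant, use $V_*$. Otherwise use $V_z$, where $z\in\{z_1,z_2\}$ maximizes $|r_s(z)-r_s(\alpha)|$. This maximum is at least $|r_s(z_1)-r_s(z_2)|/2$. The sign of the frame can thus be chosen so that
$$\pm\big(p_s(z)-r_s(\alpha)q_s(z)\big)\ge1/C,\tag{9}$$
with $C$ moderate and independent of $\delta$.

For weights $x^s\in\mathbb R^{d+1}_{\ge0}$, let $(\hat p_s,\hat q_s,W^s,Z^s)$ be the corresponding combination of the control points of $X^s$. Let $\hat g_s$ be the same combination of the Bernstein coefficients of $g$. Impose
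$$W=(W^1+W^2,\ W^1-W^2),\qquad Z=(Z^1+Z^2,\ Z^1-Z^2),\qquad W_1=1,$$
and, according to the type of the cell:

- **(min)** and **(tangent)**: $p=\hat p_1+\hat p_2$, $\ q=\hat q_1+\hat q_2$, $\ \hat g_1\le0\le\hat g_2$;
- **(max)**: $q=\hat q_1=\hat q_2$ and $\hat p_1,\hat p_2\le p\le\bar p$, where $\bar p$ is the largest value of $|p|/W_1$ at a control point.

Let $Q_i$ be the projection of this system on $(p,q,W,Z)$. By Lemma 1(i), the solution set is bounded and $Z_1\in[\alpha,\beta]$.

For feasibility in the max case, use the weights of $X^s(\lambda)/q_s(\lambda)$ for both values of $s$, with $p=\max(\hat p_1,\hat p_2)$. In the other cases, use them for the piece that is active at $\lambda$, and set the other weights to zero. These are solutions of the system up to scaling.

If $Z_1=\alpha$, only $x^1_0$ and $x^2_0$ can be nonzero. Then $Z=\alpha W$, $\hat q_s\ge0$ and $\hat p_s=r_s(\alpha)\hat q_s$. In the tangent case, $g(\alpha)<0$ also forces $x^2_0=0$. In all three cases, $p\ge f(\alpha)q$ follows. The end $\beta$ is symmetric.

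*The multipliers.* For $\mu$ in the cell, set
$$h_1=p_1-f(\mu)q_1+\nu_1g,\qquad h_2=p_2-f(\mu)q_2-\nu_2g .$$
Here $\nu_s=|p_s(\mu)-f(\mu)q_s(\mu)|/|g(\mu)|$ if $g(\mu)\ne0$, and $\nu_s=0$ otherwise. Let $u^s$ solve (6) for $h_s$, with $u^s_2=1$ if $r_s$ is constant. This is allowed, since a constant piece in a tangent cell gives $\deg H\le d$ and $\deg g\le d/2\le d-1$.

In the max case, keep $u^s$ for one $s$ with $r_s(\mu)=f(\mu)$, and replace the other vector by $0$. In all cases, let $u=\frac12(u^1+u^2,\ u^1-u^2)$, so that
$$u^\top(Z-\mu W)=\sum_s(u^s)^\top(Z^s-\mu W^s).$$
In the max case, (6) gives $\sigma_\mu=p-\hat p_s\ge0$. In the other cases, $h_1(\mu)\ge0$ and $h_2(\mu)\ge0$, and (6) gives
$$\sigma_\mu=h_1(\mu)\|x^1\|_1+h_2(\mu)\|x^2\|_1-\nu_1\hat g_1+\nu_2\hat g_2\ge0 .$$

*The margin.* The functions $f$ and $r_s$ agree somewhere in the cell, so $f(\mu)-r_s(\alpha)$ and $f(\mu)-r_s(\mu)$ are $O(\delta)$. A nonzero $\nu_s$ equals $|(H/g)(\mu)|/q_{3-s}(\mu)$. The polynomial $H/g$ vanishes at $a$, so $\nu_s=O(\delta)$ too. For a nonconstant piece, we get
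$$h_s(z)-h_s(\mu)=p_s(z)-r_s(\alpha)q_s(z)+O(\delta).$$
For small $\delta$, (9) and Lemma 1(ii) give $u^s_2\ge1/(2C(2d+2))$ for each such vector that is kept. Hence $u_2$ is positive and has a moderate inverse. Since $u$, $f$ and the Lipschitz constant of $f$ are moderate, the margin condition holds with a moderate $K$.

*The algorithm.* By root separation, some $\eta>0$ of polynomial encoding length leaves $(\alpha,\alpha+\eta]$ and $[\beta-\eta,\beta)$ free of critical values, for every cell. Optimal bases at $\alpha+\eta$ and $\beta-\eta$ give $r_1$ and $r_2$. The signs of $H$ at $\alpha$ and $\beta$ give the type. The system is then obtained by polynomial arithmetic, without computing $a$. ∎

**Proof of Lemma 4.** Let $t_0=w_0=0$ and $N_l=2^l-1$. For $l=1,\dots,L$, impose
$$0\le y_l\le1,\qquad t_{l-1}+y_l\le t_l\le N_l-t_{l-1}-(1-y_l),\qquad w_l-N_lt_l=w_{l-1}-N_lt_{l-1}.$$
We show by induction that $(t_l,w_l)$ ranges over $\Pi_l$.

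The affine involution $\Theta(t,w)=(N_l-t,\ w-2N_lt+N_l^2)$ sends $(k,k^2)$ to $(N_l-k,(N_l-k)^2)$, so it preserves $\Pi_l$. Since $N_l-2t_{l-1}\ge1$, the constraints let $(t_l,w_l)$ range over the whole segment from $(t_{l-1},w_{l-1})$ to its image under $\Theta$. The set of possible $(t_l,w_l)$ is thus a convex subset of $\Pi_l$ that contains all its vertices.

If $(t_l,w_l)$ is a vertex of $\Pi_l$, it is an end of this segment. Then $(t_{l-1},w_{l-1})$ is the vertex of $\Pi_{l-1}$ with $t_{l-1}=\min(t_l,N_l-t_l)$. The constraints force $y_l=0$ if $t_l=t_{l-1}$, and $y_l=1$ if $t_l=N_l-t_{l-1}$. The same rule recovers $k=t_L$ from $y$. ∎

**Proof of Lemma 5.** The polygon is the image of $\Pi_{L-1}$ under the invertible affine map that sends $(k,k^2)$ to $(2k+\epsilon,\psi(2k+\epsilon))$. Describe it by Lemma 4, with the variables $y$.

By clearing denominators and padding, the systems of Lemma 3 can be given the same dimensions and integer coefficients of the same bit length. Their variables are bounded by a common moderate number $U$. The bits of the system for $Q_i$ are computable from $y$ in polynomial time. They are therefore the outputs of a circuit of NAND gates that can be built in polynomial time.

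As in Valiant (1982), represent a gate with inputs $v',v''$ by a variable $v\in[0,1]$ with
$$v\ge1-v',\qquad v\ge1-v'',\qquad v\le2-v'-v''.$$
In two's complement, each coefficient of the system is a linear function of output bits. As in McCormick (1976), replace the product of an output bit $v$ and a variable $\xi\in[-U,U]$ by a new variable $\chi$ with
$$|\chi|\le Uv,\qquad|\xi-\chi|\le U(1-v).$$
The resulting linear constraints define a polytope $S_\epsilon$. Above the vertex $(i,\psi(i))$, the vector $y$ is binary, so every gate and every product is forced to its exact value. The remaining constraints are then precisely the system for $Q_i$. ∎
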